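# Asymptotically optimal competitive ratio of online cable length generation for aerial transportation systems under exact payload tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multirotor with a variable-length cable can realize one payload trajectory through many combinations of flying and reeling. Yu *et al.* choose the combination online with a receding-horizon generator, whose cost is quadratic in the multirotor velocity and the derivatives of the cable length. This paper determines how closely any online generator can approach the offline optimum of that cost on long missions. Tracking is assumed exact and both velocity weights positive. The cable is taut, has bounded angular velocity, and does not point upward. For a length range $[\underline L,\underline L+\Delta]$, mission duration $H\to\infty$ and preview $T=o(H^{1/3})$, the best competitive ratio is
$$(c_*+o(1))\,\frac{(g\Delta^2H^2)^{1/3}}{\underline L},$$
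where $c_*\in(0.214,\,0.222)$ is a universal constant. The leading constant is also found for preview of order $H^{1/3}$, the scale at which preview begins to help. The lower bound uses an explicit payload trajectory, and a new generator attains it. In contrast, for all but finitely many fixed horizons, the ratio of the receding-horizon generator grows at least linearly in $H$.

## 1. Introduction

Cable suspension lets a multirotor deliver cargo to places where it cannot land. With a fixed-length cable, the payload trajectory determines the multirotor position [2]. A winch removes this restriction, since the multirotor may then occupy any point of a segment along the required cable direction.

Several works exploit this freedom. Zeng *et al.* [3] develop a geometric controller that tracks a prescribed payload position and cable length. Lo *et al.* [4] adjust the cables of a multirotor team to pass through gates, and Franchi *et al.* [5] derive length laws that keep moving carriers at constant altitude. Yu *et al.* [1] dispense with a prescribed length altogether. Alongside a backstepping controller, they introduce a generator that balances multirotor motion against reeling over a receding horizon. Their analysis concerns stability, and it leaves open how much is lost by choosing the length online.

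The standard measure of this loss is the competitive ratio, the worst ratio of online cost to offline optimal cost. For squared movement costs and $m$-strongly convex stage costs, Goel *et al.* [6] prove that the optimal ratio is $(1+\sqrt{1+4/m})/2$. He *et al.* [7] determine it under quadratic growth. Lin *et al.* [8, 9] show that, under strong convexity, the ratio approaches one exponentially fast as the preview grows. Goel and Hassibi [10] construct optimally competitive controllers for linear systems with known quadratic costs.

These results do not cover cable length generation. There, the curvature of the stage cost is proportional to the squared angular velocity of the cable, so it vanishes in hover and is revealed only online. If the curvature could appear abruptly, the construction of [6] would force a ratio of order $H$ for any fixed preview. However, a pendulum cannot acquire swing for free, and the offline optimum must also pay to create it. This paper quantifies that effect. Under the assumptions of Section 2, its contributions are the following.

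1. An explicit payload trajectory gives a lower bound of order $H^{2/3}$ for every generator with preview $T=O(H^{1/3})$.
2. A generator that respects all length and derivative constraints matches the bound, including its leading constant. The proof uses the nonlinear three-dimensional swing dynamics and allows large swings. The constant does not depend on the cost weights.
3. The generator of [1] is shown to have ratio at least proportional to $H$, for all but finitely many fixed horizons. Its worst-case growth can thus be improved to $H^{2/3}$, and no further.

Section 2 formulates the problem and Section 3 constructs the generator. Section 4 proves the matching bounds. Section 5 treats the receding-horizon generator, and Section 6 concludes.

## 2. Problem Statement

### 2.1 Notations

Vectors are bold, the subscript $3$ marks a vertical component, and $\boldsymbol e_3=[0,0,1]^\top$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $L^2(0,H)$. The length limits satisfy $0<\underline L<\overline L$. Put $\Delta:=\overline L-\underline L$, and let $\Pi$ be the projection onto $[\underline L,\overline L]$.

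Time is measured in a fixed unit. Constants written $c$ or hidden in $O(\cdot)$ may depend on the fixed parameters and design choices. They never depend on $H$, the initial length, the reference, or the comparison trajectory.

### 2.2 Dynamic Model

In the model of [1], the payload position $\boldsymbol x_L$, multirotor position $\boldsymbol x_Q$, cable direction $\boldsymbol q$ and length $L$ obey
$$m_L\ddot{\boldsymbol x}_L=f_L\boldsymbol q-m_Lg\boldsymbol e_3,\qquad \boldsymbol x_Q=\boldsymbol x_L-L\boldsymbol q,$$
where $m_L$ is the payload mass and $f_L$ is the cable force. This paper considers exact tracking, the zero-error regime of that closed loop. Then $L$ equals the generated length, $\boldsymbol x_L$ equals the reference $\boldsymbol x$, and
$$\boldsymbol n:=-\boldsymbol q=\frac{\ddot{\boldsymbol x}+g\boldsymbol e_3}{|\ddot{\boldsymbol x}+g\boldsymbol e_3|}.$$

**Assumption 1.** A reference is a smooth map $\boldsymbol x:[0,\infty)\to\mathbb R^3$ with $\ddot{\boldsymbol x}+g\boldsymbol e_3\ne\boldsymbol 0$, $n_3\ge0$ and $\omega:=|\dot{\boldsymbol n}|\le\bar\omega$, where $\bar\omega>0$ is fixed.

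Boundedness of $\omega$ is also required in [1], through the constant $C_\omega$. Split the payload velocity into $a:=\boldsymbol n^\top\dot{\boldsymbol x}$ and $\boldsymbol v:=\dot{\boldsymbol x}-a\boldsymbol n$. Differentiation gives
$$\dot{\boldsymbol x}_Q=(a+\dot L)\boldsymbol n+(\boldsymbol v+L\dot{\boldsymbol n}),\tag{1}$$
$$\dot{\boldsymbol v}=-g(\boldsymbol e_3-n_3\boldsymbol n)-a\dot{\boldsymbol n}-(\boldsymbol v^\top\dot{\boldsymbol n})\boldsymbol n.\tag{2}$$
The two terms in (1) are orthogonal.

### 2.3 Optimization Objective

Fix positive bounds $\overline L_1,\dots,\overline L_5$. Given $L_0\in[\underline L,\overline L]$, a length $L:[0,H]\to[\underline L,\overline L]$ is *admissible* if

- $L^{(4)}$ is absolutely continuous and $|L^{(i)}|\le\overline L_i$ for $1\le i\le5$;
- $L(0)=L_0$ and $L^{(i)}(0)=0$ for $1\le i\le4$.

Its cost is
$$J(L):=k_1\|\dot{\boldsymbol x}_Q\|^2+k_2\|\dot L\|^2+\sum_{i=2}^5k_{i+3}\|L^{(i)}\|^2,$$
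with $k_1,k_2>0$ and $k_5,\dots,k_8\ge0$. This is the cost of Simulation 1 in [1], where $k_3=0$, with $k_4$ merged into $k_2$.

Define $K:=k_1+k_2$, $b(t):=\frac{k_1}{K}\int_0^ta$ and $y:=L+b$. By (1),
$$J(L)=K\|\dot y\|^2+\frac{k_1k_2}{K}\|a\|^2+k_1\|\boldsymbol v+L\dot{\boldsymbol n}\|^2+\sum_{i=2}^5k_{i+3}\|L^{(i)}\|^2.\tag{3}$$

A *generator with preview $T\ge0$* outputs an admissible $L$ whose restriction to $[0,t]$ depends only on $L_0$ and the reference on $[0,t+T]$. It may know $H$ and all parameters. Its *competitive ratio* is the least $\rho$ such that $J(L)\le\rho J(L^*)$ for every $L_0$, every reference and every admissible $L^*$. The objective is to find the infimum $C^*(H,T)$ of this ratio over all generators.

## 3. Cable Length Generator

The generator estimates a good length from the observed swing. An update of the estimate is applied at once, unless it follows a long period of little swing. In that case it is spread out along a fixed profile.

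### 3.1 Reeling Profile

The following lemma is proved in Appendix A.

**Lemma 1.** *The system*
$$E_0''=A_0^2E_0,\qquad A_0''=-E_0^2A_0,\qquad E_0(0)=1,\quad A_0(0)=0\tag{4}$$
*has a solution on $[0,\infty)$ for which $E_0$, $-E_0'$ and $A_0'$ are positive and decay exponentially. The number $p:=-E_0'(0)$ is the same for all such solutions, and*
$$\int_0^\infty E_0'^2=\frac{2p}{3},\qquad \int_0^\infty A_0'^2=\int_0^\infty A_0^2E_0^2=\frac p3 .$$
*Moreover, $c_*:=(p/3)^{2/3}$ lies in $(0.214,\,0.222)$.*

For $\theta\ge0$, let $z=z(\theta)\in(0,1]$ solve $1-z=p\theta z^2$. Define
$$E_\theta(s):=\begin{cases}1,&s\le-\theta,\\ z-pz^2s,&-\theta\le s\le0,\\ zE_0(zs),&s\ge0,\end{cases}\qquad A_\theta(s):=zA_0(z\max\{s,0\}).$$
On $[-\theta,\infty)$, the function $E_\theta$ is $C^1$ and satisfies $E_\theta''=A_\theta^2E_\theta$. Lemma 1 gives
$$\Gamma(\theta):=\int E_\theta'^2=pz^2\Big(1-\frac z3\Big),\qquad \int A_\theta'^2=\int A_\theta^2E_\theta^2=\frac{pz^3}{3}.\tag{5}$$

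To select the time scale, put
$$\mu:=2\sqrt{\underline L^3/g},\qquad C_0:=\Big(\frac{2p\Delta H}{3\mu}\Big)^{2/3}=c_*\frac{(g\Delta^2H^2)^{1/3}}{\underline L}.$$
Define $C=C(H,T)$ and $z\in(0,1]$ by
$$C=C_0\Big(\frac{z^2(3-z)}{2}\Big)^{2/3},\qquad \frac{CT}{H}=\frac{(1-z)(3-z)}{3}.\tag{6}$$
There is exactly one solution, because the first right-hand side increases from $0$ and the second decreases from $1$ to $0$. Set $\tau:=\mu\sqrt C/\Delta$ and $\theta:=T/\tau$. Substitution shows that $z=z(\theta)$ and
$$C=\frac{\Delta^2\tau^2}{\mu^2}=\frac{H\,\Gamma(\theta)}{\tau}.\tag{7}$$
If $T=O(H^{1/3})$, then $z$ stays away from zero, $\theta$ is bounded, and $H$ is of order $\tau^3$.

A *profile* is a nonincreasing Lipschitz function $E$ that equals $1$ on $(-\infty,-\theta]$ and $0$ on some $[S,\infty)$, and for which there is a positive $R\in C^1[0,S]$ with
$$R'+R^2+E^2<0\quad\text{on }[0,S].\tag{8}$$
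The generator uses a profile close to $E_\theta$, specified in the proof of Theorem 2. Note that $\kappa:=-E'$ is a probability density.

### 3.2 Length Estimation

Let $N$ be a large constant, $P:=\tau^{-3/2}$ and $D:=\tau^{7/4}$. Starting from $t_{-1}=t_0=0$, define update times
$$t_j:=\min\Big\{t\ge t_{j-1}+N:\ \int_{t_{j-1}}^t\omega^2\ge P\Big\}.$$
Let $t_1,\dots,t_M$ be those that lie in $[0,H]$. Put $\hat y_0:=L_0$ and
$$\hat y_j:=\frac{\int_{t_{j-1}}^{t_j}(b\,\omega^2-\boldsymbol v^\top\dot{\boldsymbol n})}{\int_{t_{j-1}}^{t_j}\omega^2},\qquad d_j:=\hat y_j-\hat y_{j-1}.\tag{9}$$
Thus $\hat y_j$ is the constant value of $y$ that minimizes the transverse cost on the batch $[t_{j-1},t_j]$. The current length estimate is
$$\hat L(t):=L_0-b(t)+\sum_{t_j\le t}d_j.$$
Call $j$ *slow* if $t_j-t_{j-2}>D$, and *quick* otherwise.

### 3.3 Length Command

Each slow update has a clock, which runs faster when the swing is large:
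$$\vartheta_j(t):=\frac{t-t_j}{\tau}+\tau^{-1/2}\int_{t_j}^{\max\{t,t_j\}}\omega^2 .$$
Put $Y(t):=L_0$ for $t<0$, and for $t\ge0$ define
$$Y(t):=\int\kappa(s)\,\Pi\Big(L_0-b(t)+\sum_{j\text{ quick}}d_j\mathbf 1_{\{t\ge t_j\}}+\sum_{j\text{ slow}}d_j\mathbf 1_{\{\vartheta_j(t)\ge s\}}\Big)\,ds.\tag{10}$$
This averages over a random delay $s$. Averaging a randomized strategy is a familiar device in online convex optimization [11].

Finally, fix a smooth probability density $\varphi_1$ supported in $(0,1)$, put $\varphi(t):=\varphi_1(t/N)/N$, and output
$$L:=\varphi*Y.\tag{11}$$
Since $\kappa$ vanishes below $-\theta$, this requires only the preview $T$. The output is smooth, starts at rest at $L_0$, stays in $[\underline L,\overline L]$, and satisfies $|L^{(i)}|\le\Delta N^{-i}\int|\varphi_1^{(i)}|$. It is therefore admissible for large $N$.

## 4. Performance Analysis

The lower bound is established first. The cost of creating swing is then estimated and used to analyze (11). Throughout, $\sigma\ge0$ is fixed and $0\le T\le\sigma H^{1/3}$. By compactness, it suffices to prove asymptotic statements along sequences on which $\theta$ tends to a limit $\theta_\infty$.

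**Theorem 1.** *As $H\to\infty$, every generator with preview $T\le\sigma H^{1/3}$ has competitive ratio at least $(1-o(1))\,C(H,T)$.*

**Proof.** *The reference.* Identify the horizontal plane with $\mathbb C$ and put $\nu:=\sqrt{g/\underline L}$. Let $A$ be a smooth real function that vanishes on $(-\infty,0]$ and is eventually constant. For small $\delta>0$ and $\lambda\ge1$, consider
$$\boldsymbol x=(\zeta,0),\qquad \zeta(t)=\frac{g}{\nu^3}\Omega(t)\exp(\mathrm i\nu t),\qquad \Omega(t)=\delta A\Big(\frac{t-t_*}{\lambda}\Big).\tag{12}$$
The payload hovers until $t_*$ and then circles at the pendulum frequency of the shortest cable.

The quantity $|\ddot\zeta|^2$ is $O(\delta^2)$ and has derivative $O(\delta^2/\lambda)$. Hence $\dot{\boldsymbol n}=(\zeta^{(3)}/g,0)+O(\delta^3+\delta^2/\lambda)$. Also,
$$\dot\zeta+\nu^{-2}\zeta^{(3)}=-\mu\dot\Omega\exp(\mathrm i\nu t)+O(\delta/\lambda^2).$$
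Therefore
$$\omega=|\Omega|+O\Big(\frac\delta\lambda+\delta^3\Big),\qquad |\dot{\boldsymbol x}+\underline L\dot{\boldsymbol n}|=\mu|\dot\Omega|+O\Big(\frac{\delta}{\lambda^2}+\frac{\delta^2}{\lambda}+\delta^3\Big).\tag{13}$$
By (1), the second quantity bounds both $|a|$ and $|\boldsymbol v+\underline L\dot{\boldsymbol n}|$. Assumption 1 holds for small $\delta$.

Fix $\varepsilon>0$ and choose $S$ with $|E_{\theta_\infty}'(S)|<\varepsilon$. By smoothing $A_{\theta_\infty}$, choose $A$ so that, for large $H$,
$$\int_0^S(A-A_\theta)^2\le\varepsilon^2,\qquad \int_0^SA'^2\le\frac{pz^3}{3}+\varepsilon .$$
Take $L_0=\overline L$, $\lambda=\tau$, $\delta=\sqrt{K/k_1}/\tau$ and $t_*=H-S\tau$.

*The offline cost.* Let $\psi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\int\psi'^2\le1+\varepsilon$. The length $L^*(t)=\overline L-\Delta\psi(t/t_*)$ is admissible for large $H$. By (13),
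$$J(L^*)\le(1+\varepsilon)\frac{K\Delta^2}{H}+\frac{K\mu^2}{\tau^3}\int_0^SA'^2+o(\tau^{-3}).$$
Using (5) and (7), one obtains
$$C\,J(L^*)\le\frac{K\Delta^2}{\tau}\big((1+\varepsilon)pz^2+\varepsilon+o(1)\big).\tag{14}$$

*The online cost.* Permanent hover has zero offline cost. A generator with finite ratio must therefore keep $L=\overline L$ until time $t_*-T$. Thus
$$e(s):=\frac{L(t_*+\tau s)-\underline L}{\Delta}$$
satisfies $e(-\theta)=1$ and $0\le e\le1$. From (3), (13) and the triangle inequality,
$$\sqrt{\frac{\tau J(L)}{K\Delta^2}}\ge\Big(\int_{-\theta}^S(e'^2+A_\theta^2e^2)\Big)^{1/2}-\varepsilon-o(1).$$
Integration by parts gives
$$\int_{-\theta}^S(e'E_\theta'+A_\theta^2eE_\theta)=pz^2+e(S)E_\theta'(S)\ge pz^2-\varepsilon .$$
By (5), $\int(E_\theta'^2+A_\theta^2E_\theta^2)=pz^2$. The Cauchy–Schwarz inequality now yields
$$\sqrt{\frac{\tau J(L)}{K\Delta^2}}\ge\frac{pz^2-\varepsilon}{\sqrt{pz^2}}-\varepsilon-o(1).$$
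Comparing with (14) and letting $\varepsilon\to0$ proves the theorem. ∎

**Remark 1.** Keeping the online algorithm idle while the offline solution moves slowly is the device of Goel *et al.* [6]. Their construction ends with an abrupt steep penalty. Here the penalty must be produced by a payload trajectory at the offline solution's expense, and (4) describes the best way to build it up.

For the upper bound, fix any reference and any admissible $L^*$. Define
$$\boldsymbol u:=\boldsymbol v+L^*\dot{\boldsymbol n},\qquad w:=|\boldsymbol u|^2+a^2+(\dot L^*)^2,\qquad V:=|\boldsymbol v|^2+2gL^*(1-n_3).$$
The function $V$ measures the swing energy. Since $k_1,k_2>0$,
$$W:=\int_0^Hw\le c_1J(L^*),$$
where $c_1$ depends only on these two weights.

**Lemma 2.** *One has $\omega^2\le c(V+w)$. On every interval $I\subset[0,H]$,*
$$\sup_IV\le2\inf_IV+c|I|\int_Iw.\tag{15}$$
*There is a constant $N_0\ge1$ such that, if $|I|\ge N_0$, then*
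$$\sup_IV\le\frac{c}{|I|}\int_I\omega^2+c|I|\int_Iw.\tag{16}$$

**Proof.** The first claim follows from $L^*\dot{\boldsymbol n}=\boldsymbol u-\boldsymbol v$. Put $h:=\sqrt{1-n_3^2}$. Then $1-n_3\le h^2\le2(1-n_3)$, and every $\boldsymbol r\perp\boldsymbol n$ satisfies $|r_3|\le h|\boldsymbol r|$. In particular, $|v_3|\le cV$. Equation (2) gives
$$\dot V=-2gu_3-2a\,\boldsymbol v^\top\dot{\boldsymbol n}+2g\dot L^*(1-n_3),\tag{17}$$
$$\dot v_3=-gh^2-a\dot n_3-n_3\,\boldsymbol v^\top\dot{\boldsymbol n}.\tag{18}$$
Since $\omega\le\bar\omega$, (17) implies $|\dot V|\le c\sqrt{Vw}$. So $\sqrt V$ varies by at most $c\int_I\sqrt w$ on $I$, which proves (15).

Integrating (18) and using $|\boldsymbol v|^2\le c(\omega^2+w)$, one obtains
$$\int_IV\le c\sup_IV+c\int_I(\omega^2+w).$$
Insert $\inf_IV\le|I|^{-1}\int_IV$ in (15). For large $|I|$ the supremum on the right can be absorbed, which proves (16). ∎

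**Lemma 3.** *Let $E$ be a profile and $\varepsilon>0$. There is $\eta>0$ such that the following holds for all large $\tau$. If $I\subset[0,H]$ is an interval with left endpoint $t'$, with $|I|\le S\tau$ and with $V\le\eta$ on $I$, then*
$$\int_I\omega^2E\Big(\frac{t-t'}{\tau}\Big)^2dt\le\frac{\tau^2}{\mu^2}\int_I(|\boldsymbol u|^2+\varepsilon w)+c\tau V(t').\tag{19}$$

**Proof.** Evaluate $E$ and $R$ at $(t-t')/\tau$, and take $\eta\le1$. Consider the storage function
$$\Phi:=\frac{\tau RV+(R^2-E^2)L^*v_3}{2\underline L^2}.$$
Since $R>0$ and $|v_3|\le cV$, one has $0\le\Phi\le c\tau V$ for large $\tau$.

Put $V_k:=|\boldsymbol v|^2$ and $V_p:=gL^*h^2$, so that $V_k+V_p\le V$. From (18) and $L^*\dot{\boldsymbol n}=\boldsymbol u-\boldsymbol v$,
$$\frac{d}{dt}(L^*v_3)=V_k-V_p+O(V^2+\sqrt{Vw}),\qquad \omega^2\le\frac{V_k}{\underline L^2}+c(\sqrt{Vw}+w).$$
From (17) and $\omega^2\le c(V+w)$,
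$$\dot V\le2gh|\boldsymbol u|+c(V\sqrt w+w).$$
Moreover, $\mu^2=4\underline L^3/g$ and $L^*\ge\underline L$ give
$$\frac{\tau Rgh|\boldsymbol u|}{\underline L^2}\le\frac{\tau^2}{\mu^2}|\boldsymbol u|^2+\frac{R^2V_p}{\underline L^2}.$$
Collecting these estimates yields
$$\begin{aligned}\dot\Phi+\omega^2E^2-\frac{\tau^2}{\mu^2}|\boldsymbol u|^2\le{}&\frac{R'V+(R^2+E^2)(V_k+V_p)}{2\underline L^2}\\&+c\Big(\frac V\tau+V^2+\sqrt{Vw}+\tau V\sqrt w+\tau w\Big).\end{aligned}$$
By (8), the first term on the right is at most $-\gamma V$ for some constant $\gamma>0$. By Young's inequality, the second is at most
$$c(\tau^{-1}+\eta)V+\Big(\frac{\varepsilon\tau^2}{2\mu^2}+c\tau\Big)w,$$
where $c$ depends on $\varepsilon$ but not on $\eta$. For small $\eta$ and large $\tau$, their sum is at most $\varepsilon\tau^2w/\mu^2$. Integration gives (19). ∎

**Remark 2.** The Riccati weight $R$ is the classical tool for Hardy-type inequalities [12]. The cross term in $\Phi$ is the usual way to equalize kinetic and potential energy. Here it produces exactly the constant $\mu$ that the circular reference attains in (13).

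**Theorem 2.** *Let $\varepsilon_0>0$. For all large $H$ and all $T\le\sigma H^{1/3}$, the profile $E$ and the constant $N$ can be chosen so that the generator (11) has competitive ratio at most $(1+\varepsilon_0)\,C(H,T)$.*

**Proof.** Fix a small $\varepsilon>0$, and take $N\ge N_0$ large enough for admissibility.

*Step 1: choice of the profile.* Take $\theta'<\theta_\infty$ close to $\theta_\infty$, or $\theta'=0$ if $\theta_\infty=0$. Put $z_1:=z(\theta')$. Let $E=E_{\theta'}$ on $s\le0$, and
$$E(s):=\frac{z_1\max\{E_0(\alpha z_1s)-\beta,\,0\}}{1-\beta}\qquad(s\ge0),$$
where $\alpha>1$ is close to $1$ and $\beta>0$ is small. These choices can be made so that, for large $H$,
$$\int\kappa^2\le(1+\varepsilon)\Gamma(\theta).\tag{20}$$
For $s_0>0$, the positive function $R(s):=\alpha z_1(A_0'/A_0)(\alpha z_1s+s_0)$ satisfies
$$R'+R^2=-\alpha^2z_1^2E_0(\alpha z_1s+s_0)^2 .$$
Since $E(s)\le z_1E_0(\alpha z_1s)$ on $[0,S]$, condition (8) holds for small $s_0$.

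*Step 2: size of the updates.* For bookkeeping, put $t_{M+1}:=H$, classify $M+1$ as slow or quick by the same rule, and set $d_j:=0$ outside $1\le j\le M$. All time integrals are truncated to $[0,H]$.

If $i$ is slow and $j\le i-2$, then $t_i-t_j>D$. Hence an interval of length $D$ contains at most two slow times, and their indices are consecutive. In particular, there are $O(H/D)$ slow indices.

Let $y^*:=L^*+b$. Substituting $\boldsymbol v=\boldsymbol u-L^*\dot{\boldsymbol n}$ into (9) and applying the mean value theorem gives
$$\hat y_j=y^*(\bar t_j)+\xi_j,\qquad \bar t_j\in[t_{j-1},t_j],\qquad \xi_j^2\le\frac1P\int_{t_{j-1}}^{t_j}|\boldsymbol u|^2,$$
with $\bar t_0=\xi_0=0$. Therefore
$$|d_j|\le|\xi_j|+|\xi_{j-1}|+\int_{\bar t_{j-1}}^{\bar t_j}|\dot y^*|.$$
The Cauchy–Schwarz inequality yields
$$\sum_{j\text{ quick}}d_j^2\le c(D+P^{-1})W\le c\tau^{7/4}W,\qquad \sum_jd_j^2\le cHW.\tag{21}$$
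Since $DP=\tau^{1/4}$, it also yields
$$\sum_{j\text{ slow}}|d_j|\le\sqrt H\,\big(\|\dot y^*\|+c\tau^{-1/8}\sqrt W\big).\tag{22}$$
Define $\bar d_j:=\min\{\Delta,\ |d_{j-1}|+|d_j|+|d_{j+1}|\}$. Then $\sum_j\bar d_j^2\le cHW$.

*Step 3: swing near a slow update.* For slow $j$, put $W_j:=\int_{t_{j-2}}^{t_j+D}w$. The spacing of slow times gives $\sum_{j\text{ slow}}W_j\le4W$.

Every batch longer than $N$ has $\int\omega^2\le P$, and at least one of the two batches in $[t_{j-2},t_j]$ is longer than $N$. By Lemma 2, if $I\subset I'$ are intervals with $|I|=N$ and $|I'|\le4N$, then
$$\int_{I'}\omega^2\le c\int_I\omega^2+c\int_{I'}w.$$
Apply this at the ends of the long batches, so as to cover the short batch, if there is one, and $[t_j,t_j+N]$. The result is
$$\int_{t_{j-2}}^{t_j+N}\omega^2\le c(P+W_j).\tag{23}$$
Now use (16) on $[t-\tau^{3/4},t]$, and then (15). For $t\le H$, one obtains
$$V(t)\le c(\tau^{-9/4}+\tau^{3/4}W_j)\qquad\text{if }t_j\le t\le t_j+N,\tag{24}$$
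$$V(t)\le c(\tau^{-9/4}+\tau W_j)\qquad\text{if }t_j\le t\le t_j+S\tau+N.\tag{25}$$

*Step 4: reeling cost.* For fixed $s$, the slow update $j$ moves the projected path in (10) by at most $\min\{\Delta,|d_j|\}$, at time $\vartheta_j^{-1}(s)$. Average over $s$. The variation measure $|dY|$ is then bounded by $(|a|+f_1+f_2)\,dt$ plus atoms of mass $|d_j|$ at the quick times, where
$$f_1:=\frac1\tau\sum_{j\text{ slow}}|d_j|\,\kappa(\vartheta_j),\qquad f_2:=\frac{\omega^2}{\sqrt\tau}\sum_{j\text{ slow}}\bar d_j\,\kappa(\vartheta_j)\mathbf 1_{\{t\ge t_j\}}.$$
Since $\dot\vartheta_j\ge1/\tau$, one has $\|\kappa(\vartheta_j)\|^2\le\tau\int\kappa^2$. Thus (7), (20) and (22) give
$$\|f_1\|\le\sqrt{(1+\varepsilon)C}\,\|\dot y^*\|+c\tau^{7/8}\sqrt W .$$
At most two terms of $f_2$ are nonzero at any time. Using $\omega^4\le c(V+w)$ and (25),
$$\|f_2\|^2\le\frac c\tau\sum_{j\text{ slow}}\bar d_j^2\,(\tau^{-5/4}+\tau^2W_j)\le c\tau W.$$
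Now $|L^{(i)}|\le|\varphi^{(i-1)}|*|dY|$, and the quick atoms are at least $N$ apart. Young's convolution inequality and (21) therefore imply
$$\|L^{(i)}\|\le\beta_iN^{1-i}\sqrt{(1+\varepsilon)C}\,\|\dot y^*\|+c\tau^{7/8}\sqrt W\qquad(1\le i\le5),\tag{26}$$
where $\beta_i:=\int|\varphi_1^{(i-1)}|$. In particular, $\beta_1=1$.

*Step 5: transverse cost.* For $0\le r\le N$, write
$$\|f\|_r^2:=\int_0^{H-r}\omega(t+r)^2f(t)^2\,dt.$$
Extend $L^*$ by $L_0$ to negative times. Then $\|\varphi*L^*-L^*\|\le N\|\dot L^*\|$, and Minkowski's inequality gives
$$\|\boldsymbol v+L\dot{\boldsymbol n}\|\le c\sqrt W+\sup_{0\le r\le N}\big(\|\Pi\hat L-L^*\|_r+\|Y-\Pi\hat L\|_r\big).\tag{27}$$

Consider the first norm. On $[t_{j-1},t_j)$,
$$|\Pi\hat L-L^*|\le\varrho_j:=\min\Big\{\Delta,\ |\xi_{j-1}|+\int_{t_{j-2}}^{t_j}|\dot y^*|\Big\}.$$
The numbers $\varrho_j$ obey the same bounds (21) as the $d_j$. The weight $\int_{t_{j-1}}^{t_j+N}\omega^2$ is always at most $P+2N\bar\omega^2$, and it satisfies (23) when $j$ is slow. Hence
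$$\|\Pi\hat L-L^*\|_r^2\le c(\tau^{7/4}+PH+1)W\le c\tau^{7/4}W.\tag{28}$$

Consider the second norm. A slow update $j$ can make $Y$ differ from $\Pi\hat L$ only on $[t_j-T,\,t_j+S\tau]$. Since $T+S\tau=o(D)$, only the updates $j-1$, $j$ and $j+1$ can contribute there. So $|Y-\Pi\hat L|\le\bar d_j$ on that interval. By (23), the intervals $[t_j-T,t_j)$ together contribute at most $c(PH+1)W$ to $\|Y-\Pi\hat L\|_r^2$.

At any other time $t$ with $Y\ne\Pi\hat L$, let $j$ be the last slow index with $t_j\le t$. Earlier clocks are ahead of $\vartheta_j$, so only delays $s>\vartheta_j(t)$ contribute in (10). Consequently,
$$|Y-\Pi\hat L|\le\bar d_jE(\vartheta_j(t))\le\bar d_jE\Big(\frac{t-t_j}{\tau}\Big).$$
Let $I_j$ be the interval of times in $[t_j,H-r]$ that precede the next slow update and satisfy $\vartheta_j\le S$. The intervals $I_j+r$ are disjoint and have length at most $S\tau$. With $\eta$ from Lemma 3, there are two cases.

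- Suppose $V\le\eta$ on $I_j+r$. By (7), (19) and (24), the contribution of $I_j$ is at most
$$C\int_{I_j+r}(|\boldsymbol u|^2+\varepsilon w)+c\,\bar d_j^2\,(\tau^{-5/4}+\tau^{7/4}W_j).$$
- Otherwise, (25) forces $W_j\ge1/(c\tau)$ for large $\tau$. The definition of the clock gives $\int_{I_j+r}\omega^2\le S\sqrt\tau+N\bar\omega^2$. The contribution of $I_j$ is then at most $c\sqrt\tau\le c\tau^{3/2}W_j$.

Sum over $j$, using $\bar d_j\le\Delta$, $\sum\bar d_j^2\le cHW$ and $H=O(\tau^3)$. This gives
$$\|Y-\Pi\hat L\|_r^2\le C(\|\boldsymbol u\|^2+\varepsilon W)+c\tau^{7/4}W.\tag{29}$$

*Step 6: total cost.* Insert (26)–(29) in (3), with $\|\dot y\|\le\|\dot L\|+\sqrt W$. For a constant $c_2$ depending only on $\varphi_1$ and the weights,
$$J(L)\le(1+\varepsilon)\Big(1+\frac{c_2}{N^2}\Big)CK\|\dot y^*\|^2+Ck_1(\|\boldsymbol u\|^2+\varepsilon W)+c\tau^{15/8}W.$$
By (3), $K\|\dot y^*\|^2+k_1\|\boldsymbol u\|^2\le J(L^*)$. Also $W\le c_1J(L^*)$ and $\tau^{15/8}=o(C)$. Choosing $\varepsilon$ small, then $N$ large, then $H$ large completes the proof. ∎

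**Theorem 3.** *In the setting of Section 2, with all parameters fixed,*
$$\lim_{H\to\infty}\frac{C^*(H,T)}{C(H,T)}=1$$
*uniformly for $0\le T\le\sigma H^{1/3}$, where $C(H,T)$ is given by (6). In particular, if $T=o(H^{1/3})$, then*
$$C^*(H,T)=(c_*+o(1))\,\frac{(g\Delta^2H^2)^{1/3}}{\underline L},$$
*and this value is asymptotically attained without preview.*

**Proof.** Theorems 1 and 2 give the limit. If $T=o(H^{1/3})$, then $CT/H\to0$, so $z\to1$ in (6) and $C/C_0\to1$. Finally, $C(H,0)=C_0$. ∎

## 5. Comparison and Discussion

### 5.1 Comparison with the Receding-Horizon Generator

At each time $t$, the generator of [1] minimizes the cost over $[t,t+T]$ from the current state, subject to the length and derivative bounds and with no terminal cost. It then applies the initial value of the optimal $L^{(5)}$. It is considered here in continuous time.

**Theorem 4.** *In the setting of Section 2, let $k_8>0$. For all but finitely many $T>0$, there is $c_T>0$ such that this generator has competitive ratio at least $c_TH$ for all large $H$.*

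**Proof.** Put $\boldsymbol\chi:=[\dot L,\ddot L,L^{(3)},L^{(4)}]^\top$. In hover and without constraints, the window problem is linear-quadratic, with feedback $L^{(5)}=-F(T)\boldsymbol\chi$. The first gain is $F_1(T)=Q_{14}(T)/k_8$, where $Q(T)$ solves the Riccati differential equation and is analytic on $[0,\infty)$.

The integrator chain is controllable, and it is observable through the cost because $K>0$. Hence $Q(T)$ converges to a solution of the algebraic Riccati equation [13]. The $(1,1)$ entry of that equation reads $Q_{14}^2=Kk_8$. So $F_1$ is analytic with a nonzero limit, and it has finitely many zeros. Fix $T$ with $F_1(T)\ne0$.

Take $L_0=(\underline L+\overline L)/2$. Use the reference (12) with $t_*=H/3$, $\lambda=H$, $\delta=\varepsilon/\sqrt H$ and $A=1$ on $[1/3,\infty)$. An offline solution can reel smoothly to $\underline L$ during the hover. By (13), its cost is $O(1/H)$. Moreover, for large $H$,
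$$|a|+\omega^2+|\boldsymbol v|\,\omega\le c\varepsilon^2/H,$$
with $c$ independent of $\varepsilon$.

On a window, the unconstrained optimal input $\upsilon=L^{(5)}$ solves an equation of the form
$$(k_8I+\mathcal K)\upsilon=\mathcal B\boldsymbol\chi+r.$$
Here $\mathcal B$ and $\mathcal K$ come from the hover problem, and $\mathcal K$ is a positive semidefinite integral operator with continuous kernel. Thus $k_8I+\mathcal K$ is boundedly invertible on $C[0,T]$. For bounded states, $\sup|r|\le c\varepsilon^2H^{-1}(1+\sup|\upsilon|)$. So $\upsilon$ differs uniformly from the hover solution by $O(\varepsilon^2/H)$.

If $\boldsymbol\chi$ is small, $|L-L_0|\le\Delta/4$ and $H$ is large, this plan satisfies all constraints. The generator then applies
$$L^{(5)}=-F\boldsymbol\chi+O(\varepsilon^2/H).\tag{30}$$

Suppose that $J(L)\le J_0$, where $J_0$ is a small constant. The cost controls $\|\dot L\|$ and $\|L^{(5)}\|$, so Sobolev interpolation on unit intervals gives $\sup|\boldsymbol\chi|\le c\sqrt{J_0}$. As long as $|L-L_0|\le\Delta/4$, integrating (30) yields
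$$|F_1|\,|L(t)-L_0|\le c(\sqrt{J_0}+\varepsilon^2).$$
Fix $J_0$ and $\varepsilon$ so that the right-hand side is less than $|F_1|\Delta/4$. By continuity, $L-\underline L\ge\Delta/4$ throughout the mission. Then (13) gives $|\boldsymbol v+L\dot{\boldsymbol n}|\ge\Delta\delta/5$ on $[2H/3,H]$, whence $J(L)\ge k_1\Delta^2\varepsilon^2/75$.

In either case $J(L)$ is bounded below by a positive constant, while the offline cost is $O(1/H)$. ∎

### 5.2 Discussion of Practical Implications

The two generators respond differently to weak swing. By (30), the receding-horizon generator reacts only at order $\omega^2$, so it tolerates a mistuned cable for a long time. The estimator (9) divides by the accumulated $\omega^2$ and removes this attenuation.

Preview changes the leading constant only at the scale $H/C_0$, which is of order $H^{1/3}$. Table 1 lists values of (6).

**Table 1.** Effect of preview on the asymptotically optimal ratio.

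| $TC_0/H$ | 0 | 0.078 | 0.254 | 0.905 | 3.53 |
|---|---|---|---|---|---|
| $C/C_0$ | 1 | 0.898 | 0.737 | 0.461 | 0.195 |

The results have three limitations. First, they are asymptotic: $\tau$ must be large compared with the swing period, so they give no numerical prediction for the short simulations of [1]. Second, they concern relative cost, with no additive allowance. In Theorem 1, the optimal online and offline costs are both small, of orders $H^{-1/3}$ and $H^{-1}$. Third, tracking transients, thrust limits and the altitude penalty of [1] are not included.

## 6. Conclusions

Under exact tracking and Assumption 1, this paper determines the leading term of the optimal competitive ratio for the quadratic motion cost of [1], for every preview $T=O(H^{1/3})$. The ratio grows as $H^{2/3}$, and its constant is determined by the boundary value problem (4). A slowly growing circular swing forces this ratio, and a generator that spreads out its large updates attains it. For all but finitely many fixed horizons, the receding-horizon generator is worse by a factor of order at least $H^{1/3}$. Sharp bounds for short missions and the effect of tracking errors remain open.

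## Appendix A. Proof of Lemma 1

*Existence.* Consider the differential equations in (4). The equilibrium $(A,A',E,E')=(1,0,0,0)$ has eigenvalues $0,0,\pm1$. By the stable manifold theorem [12], some solution converges to it exponentially, tangent to $(0,0,1,-1)$, with $E>0$ for large $s$.

Continue this solution backward. While $A>0$, the equations give $E>0$, $E'<0$, $A''<0$ and $A'>0$. Thus $0<A<1$, so $E$ solves a linear equation with bounded coefficient and no blow-up occurs. By concavity, $A$ reaches zero at a finite time. Translate that time to $0$. The symmetry $(E,A)\mapsto(\lambda E(\lambda s),\lambda A(\lambda s))$ then arranges $E(0)=1$.

*Identities.* The quantity $E_0'^2-A_0'^2-A_0^2E_0^2$ is constant and vanishes at infinity. Integration by parts gives $\int A_0'^2=\int A_0^2E_0^2$ and $\int(E_0'^2+A_0^2E_0^2)=p$. These three relations yield the stated integrals.

*Uniqueness of $p$.* Consider smooth $e$ and $A$ with $e(0)=1$ and $A(0)=0$, such that $e$, $e'$ and $A'$ decay exponentially. Define
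$$\mathcal F(e,A):=\int_0^\infty(e'^2+A^2e^2-A'^2).$$
Two facts are used.

(i) If $e''=A^2e$, then $e$ minimizes $\mathcal F(\cdot,A)$ by convexity, and the minimum is $-e'(0)-\int A'^2$.

(ii) Suppose that $B''=-e^2B$ has a solution with $B(0)=0$ and $B'>0$. Then $(A^2B'/B)'\le A'^2-A^2e^2$. Integration gives $\mathcal F(e,A)\le\int e'^2$ for every $A$.

Applying both facts to $(E_0,A_0)$ gives
$$\mathcal F(E_0,A)\le\frac{2p}{3}\le\mathcal F(e,A_0).$$
For a second solution $(\tilde E_0,\tilde A_0)$ with constant $\tilde p$, it follows that $2p/3\le\mathcal F(\tilde E_0,A_0)\le2\tilde p/3$. By symmetry, $p=\tilde p$.

*Bounds on $p$.* Let $j_0=2.4048\ldots$ be the first zero of the Bessel function $\mathrm J_0$. For $e(s)=\exp(-s/j_0)$, fact (ii) applies with $B=\mathrm J_0(j_0e)$. Hence $2p/3\le1/(2j_0)$.

For $A(s)=\sqrt2\,\lambda\tanh(\lambda s)$, fact (i) applies with
$$e(s)=\Big(1+\frac{\tanh(\lambda s)}{\sqrt2}\Big)\exp(-\sqrt2\,\lambda s).$$
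Hence $2p/3\ge\lambda/\sqrt2-4\lambda^3/3$. Choosing $\lambda=2^{-5/4}$, one obtains
$$2^{-7/4}\le p\le\frac{3}{4j_0},$$
which gives $0.214<c_*<0.222$. ∎
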